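\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A Maximal Version of Samuels' Inequality for Arbitrary Threshold Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ville's inequality extends to supermartingales with a receding floor and a
non-decreasing threshold. The worst case is a floor hugger, which makes a
sequence of independent all-or-nothing attempts. For independent increments and
a threshold that is not monotonic, the martingale bound can be far from tight.
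Already the case of a single inspection time is Samuels' conjecture from 1966,
which was proved only in 2026. We solve the problem for every threshold curve.
That is, for finitely many independent non-negative random variables with given
bounds on their means, we determine the largest possible probability that the
partial sums ever reach a given curve. The answer is a finite-dimensional
optimum of an explicit product, and it is attained by a floor hugger on a
possibly raised floor. The proof is a short backward induction, which does not
use Samuels' inequality. As an application, we find the exact worst-case
persistence exponent for sums of independent centred variables, each at least
$-1$, inspected at geometrically spaced times.
\end{abstract}

\end{frontmatter}

\section{Introduction}
We study threshold crossing under first-moment constraints. Let
$X_1,\ldots,X_N$ be independent non-negative random variables with
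$\ex[X_n]\le\mu_n<\infty$. For $0\le n\le N$ write
\begin{equation}\label{eq:setup}
  S_n=\sum_{i\le n}X_i,
  \qquad
  f(n)=\sum_{i\le n}\mu_i,
  \qquad
  M_n=S_n-f(n).
\end{equation}
Then $(M_n)$ is a supermartingale that stays above the floor $-f$. One may think
of a gambler who receives a subsidy $\mu_n$ in round $n$, spends it on an
independent bet, and banks the payoff $X_n$. \citet{KPL} generalise the
inequality of \citet{Ville} to supermartingales with such a floor. In our
notation their result is as follows.

\begin{theorem}[Koolen, P\'erez-Ortiz and Lardy]\label{thm:kpl}
Let $g$ be positive and non-decreasing. Every supermartingale with $M_0=0$ and
$M_n\ge -f(n)$ satisfies
\begin{equation}\label{eq:kpl}
  \pr\{\exists n\le N: M_n\ge g(n)\}
  ~\le~
  1-\prod_{n=1}^N\frac{g(n)+f(n-1)}{g(n)+f(n)}.
\end{equation}
\end{theorem}

Equality holds for their \emph{floor hugger}, which follows the floor and in each
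round tries to jump to the threshold. Its attempts are independent,
so~\eqref{eq:kpl} is also tight within the class~\eqref{eq:setup}. This is why
\citet{KPL} can read their bound as an exact multiple testing correction.

\paragraph{Our Question}
What is the exact correction for the class~\eqref{eq:setup} when $g$ is not
monotonic? This covers some very basic situations. A constant target for the
wealth $S_n$ is a decreasing threshold for $M_n$. Inspecting the process only at
selected times amounts to setting $g(n)=\infty$ at all other times. We call a
time with $g(n)<\infty$ a \emph{look}.

\paragraph{One Look}
With a single look, our question is the problem of \citet{Samuels66}. He
conjectured that in the worst case every summand is either constant, or is
otherwise zero and occasionally large enough to cause a crossing by itself.
Partial results for large thresholds include \citet{Samuels69} and \citet{SW}.
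The regime near the mean is the subject of the inequality and conjecture of
\citet{Feige}. Samuels' conjecture was proved by \citet{Ling}.

\begin{theorem}[Samuels' Inequality]\label{thm:samuels}
In the setting~\eqref{eq:setup}, for every $\gamma>0$,
\[
  \pr\{M_N<\gamma\}
  ~\ge~
  \min_{B\subseteq\{1,\ldots,N\}}\ \prod_{n\in B}
  \Big(1-\frac{\mu_n}{\gamma+\sum_{i\in B}\mu_i}\Big).
\]
\end{theorem}

\citet{HanNie} refine this bound in terms of the conditional mean of the sum
below the threshold. In a different direction, \citet{Storopoli} solves crossing
problems for adapted indicators whose conditional means may be chosen
predictably.

\paragraph{Several Looks}
Theorems~\ref{thm:kpl} and~\ref{thm:samuels} both give bounds for a general $g$,
but neither gives the right order of magnitude. Take $\mu_n=1$ and a constant
threshold with looks at $2,4,8,\ldots,N$. How small can the probability of never
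crossing be? Theorem~\ref{thm:kpl} gives a lower bound of order $N^{-1}$.
Applying Theorem~\ref{thm:samuels} at each look and multiplying, as the
inequality of \citet{Harris} allows, gives at best order $N^{-1/\ln 2}$. We will
see that the correct order is $N^{-1/(2\ln 2)}\approx N^{-0.72}$.

\paragraph{Our Contributions}
We determine the worst-case crossing probability in the class~\eqref{eq:setup}
for all mean bounds, all finite horizons and all thresholds. We show that every
such process is matched or beaten by a floor hugger, provided that the hugger may
raise its floor. The one-look case gives a new and short proof of
Theorem~\ref{thm:samuels}. We then derive an exact bound for infinitely divisible
increments and the persistence exponent just mentioned. Finally, we show that for
independent increments~\eqref{eq:kpl} only needs $f+g$ to be non-decreasing, as
long as its right-hand side is at most $1/2$.

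\section{Main Result}
Fix a threshold $g:\{1,\ldots,N\}\to(0,\infty]$ with $g(N)<\infty$. Neither
restriction loses anything. If $g(n)\le0$ for some $n$, then the constants
$X_i=\mu_i$ cross surely, and rounds after the last look can be dropped.

A \emph{raised floor} is a function $\varphi$ on $\{0,\ldots,N\}$ with
$\varphi(0)=0$ whose increments satisfy
\[
  0~\le~ d_n:=\varphi(n)-\varphi(n-1)~\le~\mu_n .
\]
We call $d_n$ the \emph{stake} in round $n$. To a raised floor we associate
\begin{equation}\label{eq:s}
  h_n~:=~\min_{n\le k\le N}\big(g(k)+\varphi(k)\big)
  \qquad\text{and}\qquad
  s(\varphi)~:=~\prod_{n=1}^N\Big(1-\frac{d_n}{h_n}\Big).
\end{equation}
All factors are positive, because $h_n>\varphi(n)\ge d_n$. The raised floors form
a compact set on which $s$ is continuous, so $s^*:=\min_\varphi s(\varphi)$
exists.

\begin{theorem}\label{thm:main}
Fix $\mu_1,\ldots,\mu_N\ge0$ and a threshold $g$ as above.
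\begin{enumerate}
\item[(a)] For all independent non-negative $X_1,\ldots,X_N$ with
  $\ex[X_n]\le\mu_n$, there is a raised floor $\varphi$ such that
  \begin{equation}\label{eq:main}
    \pr\{\exists n\le N: M_n\ge g(n)\}~\le~1-s(\varphi).
  \end{equation}
  It can be chosen so that
  $-\varphi(N)=\ex[M_N\mid \forall n\le N: M_n<g(n)]$.
\item[(b)] For every raised floor $\varphi$ there are independent non-negative
  $X_1,\ldots,X_N$ with $\ex[X_n]=\mu_n$, each taking at most two values, for
  which~\eqref{eq:main} is an equality.
\end{enumerate}
In particular, the largest possible crossing probability is $1-s^*$.
\end{theorem}

For an infinite horizon, the supremum of the crossing probabilities is the
increasing limit of these finite-horizon values.

If $g$ is non-decreasing then $h_n=g(n)+\varphi(n)$, and $1-s(f)$ is the
right-hand side of~\eqref{eq:kpl}. To recover Theorem~\ref{thm:samuels}, take a
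single look with $g(N)=\gamma$. Fix all stakes except $d_i$, and put
$u=1/(\gamma+\varphi(N))$. Then
\[
  s(\varphi)=\Big(\gamma+\sum_{n\ne i}d_n\Big)\,u\prod_{n\ne i}(1-d_nu)
\]
is log-concave in $u$, so it is minimised at $d_i=0$ or at $d_i=\mu_i$. Repeating
this for each $i$ gives Theorem~\ref{thm:samuels}.

We prove tightness in Section~\ref{sec:tight} and the upper bound in
Section~\ref{sec:ubd}.

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(b)) by Hugging a Raised
Floor}\label{sec:tight}
We adapt the floor hugger of \citet{KPL}. A process with independent increments
cannot stop betting after a success. Each jump must therefore be large enough to
cover the stakes that may be lost before the look at which it is aimed. The
smallest such jump in round $n$ is $h_n$.

Let $B_1,\ldots,B_N$ be independent Bernoulli variables with
$\pr\{B_n=1\}=d_n/h_n$, and put
\begin{equation}\label{eq:hugger}
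  X_n~=~\mu_n-d_n+h_nB_n .
\end{equation}
Then $X_n\ge0$ and $\ex[X_n]=\mu_n$. If all $B_n$ are zero, then
$M_n=-\varphi(n)<g(n)$ for every $n$. If $B_n=1$ and $k\ge n$ attains the minimum
defining $h_n$, then $M_k\ge-\varphi(k)+h_n=g(k)$. So the probability of never
crossing is exactly $s(\varphi)$. \qed

\subsection{Proof of Upper Bound (Theorem~\ref{thm:main}(a)) by Backward
Induction}\label{sec:ubd}
The \emph{potential} of a finite measure $\pi$ on $[0,\infty)$ is the function
\[
  I(y)~=~\int (y-x)^+\,\pi(\mathrm dx),\qquad y\in\mathbb R .
\]
It is convex and non-decreasing. Its left derivative $I'_-(y)=\pi(\{x<y\})$ is
left-continuous, and its right derivative $I'_+(y)=\pi(\{x\le y\})$ is
right-continuous. Moreover, $I(y)>0$ if and only if $I'_-(y)>0$.

The ratio $I(y)/I'_-(y)$ is the mean distance to $y$ of the mass below $y$. The
idea of using this distance as the jump size is due to \citet{Ling} and
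\citet{HanNie}. The difficulty is that removing a summand can move the distance
in either direction. Their proofs select a summand that can be simplified without
decreasing it. With several looks we want to remove the summands in their given
order. We achieve this by allowing every value between the mean distance at $y$
and its running maximum over $x\le y$.

\begin{definition}
A pair $(y,r)\in\mathbb R\times(0,\infty)$ is \emph{admissible} for a potential
$I$ if
\begin{enumerate}
\item[(A1)] $I(y)\le r\,I'_+(y)$, and
\item[(A2)] $I(x)\ge r\,I'_-(x)>0$ for some $x\le y$, called a \emph{witness}.
\end{enumerate}
\end{definition}

If $I(y)>0$, then $(y,r)$ is admissible for both $r=I(y)/I'_-(y)$ and
$r=I(y)/I'_+(y)$, with witness $y$. In the construction below, $y-r$ will be the
wealth of the floor hugger when it has not jumped, and $I(y)/r$ will bound the
probability of that event from above.

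Each round consists of adding a summand and taking a look. The next two lemmas
carry an admissible pair backwards through these two operations.

\begin{lemma}[Undoing a Summand]\label{lem:sum}
Let $I$ be a potential, let $X\ge0$ have $\ex[X]\le\mu<\infty$, and let
$J(y)=\ex[I(y-X)]$. Suppose that $(y,r)$ is admissible for $J$. Then there are
$z\in[0,\mu]$ and a pair $(y',r')$ admissible for $I$ such that
\begin{equation}\label{eq:sum}
  r'\ge r,
  \qquad
  y-r=y'-r'+z,
  \qquad
  \frac{J(y)}{r}~\ge~\frac{I(y')}{r'}\Big(1-\frac{\mu-z}{r}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $J$ is the potential of the convolution of $\pi$ with the law of
$X$, so $J'_\pm(y)=\ex[I'_\pm(y-X)]$. By Jensen's inequality, monotonicity and
$X\ge0$,
\begin{equation}\label{eq:jensen}
  J(y)\ge I(y-\mu)
  \qquad\text{and}\qquad
  J'_+(y)\le I'_+(y).
\end{equation}

We first show that the set
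\[
  T~=~\{x\le y : I(x)\ge r\,I'_-(x)>0\}
\]
is not empty. Let $w\le y$ be a witness for $J$. Then
\[
  \ex\big[I(w-X)-r\,I'_-(w-X)\big]~\ge~0,
\]
and the event $\{I'_-(w-X)>0\}$ has positive probability. The integrand is zero
outside this event, so it cannot be negative everywhere on it. Hence some value
of $w-X$ lies in $T$. Since $I$ is continuous and $I'_-$ is left-continuous and
non-decreasing, $T$ contains its supremum $x^*$. In particular, $I(y)$ and
$I'_+(y)$ are positive.

\emph{Case 1: $I(y)>r\,I'_+(y)$.} Put $y'=y$, $r'=I(y)/I'_+(y)$ and $z=r'-r>0$.
The pair $(y',r')$ is admissible for $I$. By convexity, \eqref{eq:jensen} and
(A1) for $J$,
\[
  (r'-\mu)\,I'_+(y)~\le~I(y-\mu)~\le~J(y)~\le~r\,J'_+(y)~\le~r\,I'_+(y).
\]
Comparing the two ends gives $z\le\mu$. As $r'-\mu=r-(\mu-z)$ and
$I'_+(y)=I(y')/r'$, the first two inequalities give the last claim
in~\eqref{eq:sum}.

\emph{Case 2: $I(y)\le r\,I'_+(y)$.} We claim that $(x,r)$ is admissible for $I$
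for every $x\in[x^*,y]$. The point $x^*$ is a witness, so only (A1) needs
checking. For $x\in(x^*,y]$, the maximality of $x^*$ gives
$I(x)<r\,I'_-(x)\le r\,I'_+(x)$. At $x=x^*$, (A1) follows by right-continuity if
$x^*<y$, and it is the case assumption if $x^*=y$.

Put $y'=\max\{x^*,y-\mu\}$, $r'=r$ and $z=y-y'\in[0,\mu]$. If $y'=y-\mu$, then
$z=\mu$, and the last claim in~\eqref{eq:sum} follows from~\eqref{eq:jensen}.
Otherwise $y'=x^*$ and $y-\mu=x^*-(\mu-z)$. By convexity and $x^*\in T$,
\[
  J(y)~\ge~I(y-\mu)~\ge~I(x^*)-(\mu-z)\,I'_-(x^*)
  ~\ge~I(x^*)\Big(1-\frac{\mu-z}{r}\Big).
  \qedhere
\]
\end{proof}

\begin{lemma}[Undoing a Look]\label{lem:look}
Let $J$ be the potential of $\pi$, let $c\in(0,\infty]$, and let $I$ be the
potential of the restriction of $\pi$ to $[0,c)$. Suppose that $(y,r)$ is
admissible for $I$, and put
\[
  y'=\min\{y,c\},
  \qquad
  r'=r-(y-y').
\]
Then $(y',r')$ is admissible for $J$, and $I(y)/r\ge J(y')/r'$.
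\end{lemma}

\begin{proof}
On $(-\infty,c]$ we have $I=J$, $I'_-=J'_-$ and $I'_+\le J'_+$. This settles the
case $y\le c$.

Now let $y>c$, and put $b=J'_-(c)$. This is the total mass of the restricted
measure, so $b>0$ by (A2), and hence $J(c)>0$. For $x\ge c$ we have
$I(x)=J(c)+(x-c)b$. Thus (A1) for $I$ says that
\begin{equation}\label{eq:look}
  J(c)~\le~r'b .
\end{equation}
It follows that $r'>0$, and that $(c,r')$ satisfies (A1) for $J$.

Let $x\le y$ be a witness for $I$. If $x\le c$, it is also a witness for $(c,r')$
and $J$, because $r'\le r$. If $x>c$, then $J(c)\ge(r-(x-c))\,b\ge r'b$, so $c$
is a witness. Finally, \eqref{eq:look} gives
\[
  I(y)~=~J(c)+(r-r')\,b~\ge~J(c)+(r-r')\frac{J(c)}{r'}~=~r\,\frac{J(c)}{r'}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $c(n)=f(n)+g(n)$, and let $A_n$ be the event that $S_k<c(k)$ for all
$1\le k\le n$. We must bound $\pr(A_N)$ from below. This probability is positive,
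since $A_N$ contains the event that $X_n\le\mu_n$ for all $n$. Define the
potentials
\[
  I_n(y)=\ex\big[(y-S_n)^+\ind_{A_n}\big],
  \qquad
  J_n(y)=\ex\big[(y-S_n)^+\ind_{A_{n-1}}\big].
\]
By independence, $J_n(y)=\ex[I_{n-1}(y-X_n)]$. Also, $I_n$ arises from $J_n$ by
restricting the measure to $[0,c(n))$.

Start with $y_N=c(N)$ and $r_N=I_N(y_N)/\pr(A_N)$. The left derivative of $I_N$
at $y_N$ is $\pr(A_N)$, so this pair is admissible for $I_N$. For $n=N,\ldots,1$,
apply Lemma~\ref{lem:look} to $(y_n,r_n)$, and then apply Lemma~\ref{lem:sum} to
the result. We obtain $z_n\in[0,\mu_n]$ and a pair $(y_{n-1},r_{n-1})$ admissible
for $I_{n-1}$. Write $Z_n=y_n-r_n$. The second coordinate produced by
Lemma~\ref{lem:look} is
\[
  \ell_n~=~\min\{r_n,\;c(n)-Z_n\}~>~0,
\]
and the two lemmas give $r_{n-1}\ge\ell_n$, $Z_n=Z_{n-1}+z_n$ and
\begin{equation}\label{eq:chain}
  \frac{I_n(y_n)}{r_n}
  ~\ge~
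  \frac{I_{n-1}(y_{n-1})}{r_{n-1}}\Big(1-\frac{\mu_n-z_n}{\ell_n}\Big).
\end{equation}

At the end we reach $I_0(y)=y^+$. For this potential, (A2) forces $y_0\ge r_0$
and (A1) forces $y_0\le r_0$. Hence $Z_0=0$ and $I_0(y_0)/r_0=1$. It follows that
$\varphi(n):=f(n)-Z_n$ is a raised floor, with stakes $d_n=\mu_n-z_n$, and that
$c(n)-Z_n=g(n)+\varphi(n)$.

Next we check that $\ell_n\ge h_n$ for every $n$. We have
$\ell_N=c(N)-Z_N=h_N$. If $n\ge2$ and $\ell_n\ge h_n$, then $r_{n-1}\ge h_n$, and
so
\[
  \ell_{n-1}~\ge~\min\{h_n,\;g(n-1)+\varphi(n-1)\}~=~h_{n-1}.
\]
The last factor in~\eqref{eq:chain} is therefore at least $1-d_n/h_n>0$. Chaining
these inequalities yields
\[
  \pr(A_N)~=~\frac{I_N(y_N)}{r_N}~\ge~s(\varphi).
\]
Finally, $r_N=\ex[c(N)-S_N\mid A_N]$. Thus $Z_N=\ex[S_N\mid A_N]$, which is the
claim about $\varphi(N)$.
\end{proof}

\section{A Continuous Bound and Examples}\label{sec:cont}
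When the mean bounds are small compared with the threshold, the product
in~\eqref{eq:s} is close to an exponential. Define
\[
  \Lambda~=~\max_\varphi\sum_{n=1}^N\frac{d_n}{h_n},
  \qquad
  \gamma=\min_{n}g(n),
  \qquad
  \bar\mu=\max_n\mu_n .
\]
Since $h_n$ is constant between consecutive looks, the sum depends only on the
values of $\varphi$ at the looks.

\begin{corollary}\label{cor:cont}
We have $e^{-\Lambda-\bar\mu/(2\gamma)}\le s^*\le e^{-\Lambda}$. If the variables
$X_n$ in Theorem~\ref{thm:main}(a) are also infinitely divisible, then
\begin{equation}\label{eq:id}
  \pr\{\exists n\le N:M_n\ge g(n)\}~\le~1-e^{-\Lambda},
\end{equation}
and this bound is attained within the infinitely divisible class.
\end{corollary}

\begin{proof}
Put $p_n=d_n/h_n$. Comparing power series gives
\[
  p_n~\le~-\ln(1-p_n)~\le~p_n+\frac{p_n^2}{2(1-p_n)} .
\]
As $h_n\ge\gamma+\varphi(n)$,
\[
  \sum_n\frac{p_n^2}{1-p_n}
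  ~=~\sum_n\frac{d_n^2}{h_n(h_n-d_n)}
  ~\le~\bar\mu\sum_n\Big(\frac1{\gamma+\varphi(n-1)}-\frac1{\gamma+\varphi(n)}\Big)
  ~\le~\frac{\bar\mu}{\gamma},
\]
which proves the first claim.

For the second, write each $X_n$ in law as a sum of $m$ i.i.d.\ parts. These are
necessarily non-negative, with mean at most $\mu_n/m$. Set $g=\infty$ at the new
intermediate times. This leaves $\Lambda$ and $\gamma$ unchanged and divides
$\bar\mu$ by $m$, so letting $m\to\infty$ gives~\eqref{eq:id}. For equality, take
a maximising $\varphi$, and let $B_n$ in~\eqref{eq:hugger} be Poisson with mean
$p_n$.
\end{proof}

Under a non-decreasing threshold it is optimal to stake every subsidy in full.
With sparse looks this fails, because early stakes make later jumps more
expensive.

\begin{example}[Two Looks]\label{ex:two}
Let $X_1,X_2$ be independent, non-negative and infinitely divisible with mean
$m$. Let $g(1)=g(2)=\gamma$, where $m\ge4\gamma$. The optimal second stake is
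$d_2=m$. With $u=\gamma+d_1$, we are left to maximise $2-\gamma/u-u/(u+m)$ over
$u\in[\gamma,\gamma+m]$. The derivative changes sign once, from positive to
negative, at the feasible point $u=m\sqrt\gamma/(\sqrt m-\sqrt\gamma)$. This
gives the sharp bound
\[
  \pr\{M_1<\gamma,\ M_2<\gamma\}
  ~\ge~\exp\Big(-1-\big(1-\sqrt{\gamma/m}\big)^2\Big).
\]
For large $m$, the worst case stakes only about $\sqrt{\gamma m}$ of its first
subsidy. The bound stays above $e^{-2}$, whereas Theorem~\ref{thm:kpl} gives
$\gamma/(\gamma+2m)$.
\end{example}

\begin{example}[$K$ Looks]\label{ex:K}
Let $g=\gamma$ at looks $n_1<\dots<n_K=N$, and let $g=\infty$ elsewhere. Put
$n_0=0$ and $u_k=\gamma+\varphi(n_k)$. By the inequality of arithmetic and
geometric means,
\begin{equation}\label{eq:K}
  \Lambda~=~\max_\varphi\sum_{k=1}^K\Big(1-\frac{u_{k-1}}{u_k}\Big)
  ~\le~K\bigg(1-\Big(\frac{\gamma}{\gamma+f(N)}\Big)^{1/K}\bigg).
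\end{equation}
Equality holds when $\gamma+f(n_0),\ldots,\gamma+f(n_K)$ is a geometric sequence.
For $K=1$ the resulting bound on $e^{-\Lambda}$ tends to $1/e$ as
$f(N)\to\infty$, which is the constant conjectured by \citet{Feige}. As
$K\to\infty$ it tends to the martingale value $\gamma/(\gamma+f(N))$ from
Theorem~\ref{thm:kpl}.
\end{example}

\section{Persistence and Repeated Testing}
We give one application in which crossing is likely, and one in which it is
unlikely. The first concerns the probability of staying below a constant.

\begin{corollary}\label{cor:persist}
Fix an integer $q\ge2$ and $\gamma>0$, and let $N=q^K$ with $K\ge1$. Let $(M_n)$
range over all partial sums of independent centred random variables that are each
at least $-1$. Then
\[
  \min\ \pr\{M_{q^k}<\gamma\text{ for }k=1,\ldots,K\}
  ~\asymp~N^{-\frac{1-1/q}{\ln q}},
\]
where the implied constants depend only on $q$ and $\gamma$.
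\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} with $\mu_n=1$, the minimum is $s^*$. By
Corollary~\ref{cor:cont}, it suffices to show that $\Lambda-K(1-1/q)$ is bounded.
The choice $\varphi=f$ gives
\[
  \Lambda~\ge~\sum_{k=1}^K\frac{q^k-q^{k-1}}{\gamma+q^k}
  ~\ge~\Big(1-\frac1q\Big)\sum_{k=1}^K(1-\gamma q^{-k})
  ~\ge~K\Big(1-\frac1q\Big)-\frac\gamma q .
\]
For the other direction, insert $\gamma/(\gamma+N)\ge q^{-K}/(1+1/\gamma)$
in~\eqref{eq:K} and use $e^{-x}\ge1-x$. This gives
$\Lambda\le K(1-1/q)+\frac1q\ln(1+1/\gamma)$.
\end{proof}

The second application concerns running sums of independent \emph{e-values}, that
is, non-negative random variables with mean at most one. At the usual significance
levels, no optimisation over floors is needed.

\begin{corollary}\label{cor:half}
Let $E_1,E_2,\ldots$ be independent e-values, let $c$ be finite and
non-decreasing, and let $0<\mu_n<c(n)$. If
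\[
  \delta~:=~1-\prod_{n}\Big(1-\frac{\mu_n}{c(n)}\Big)~\le~\frac12,
\]
then $\pr\{\exists n:\sum_{i\le n}\mu_iE_i\ge c(n)\}\le\delta$. The bound is
attained, and $\frac12$ cannot be replaced by a larger constant.
\end{corollary}

With $c=f+g$, the factors in $\delta$ are exactly those in~\eqref{eq:kpl}.

\begin{proof}
It suffices to treat a finite horizon $N$. Put $p_n=\mu_n/c(n)$, so that
$\sum_np_n\le\ln2<1$. As $c$ is non-decreasing, a crossing implies
$\sum_{n\le N}p_nE_n\ge1$. Apply Theorem~\ref{thm:main}(a) to this sum with a
single look. We obtain stakes $d_n\in[0,p_n]$ such that the probability of no
crossing is at least $Q(1/(1-Z))$, where
\[
  Z=\sum_n(p_n-d_n)
  \qquad\text{and}\qquad
  Q(t)=\prod_n(1-td_n).
\]
From $1-p_n\le(1-d_n)e^{-(p_n-d_n)}$ we get
$Q(1)\ge(1-\delta)e^Z\ge(1-\delta)(1+Z)$. The function $Q$ is convex on
$[0,1/(1-Z)]$ with $Q(0)=1$. Hence
\[
  Q\Big(\frac1{1-Z}\Big)
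  ~\ge~\frac{Q(1)-Z}{1-Z}
  ~\ge~1-\delta+\frac{Z(1-2\delta)}{1-Z}
  ~\ge~1-\delta .
\]
Equality holds for e-values with mean one and values in $\{0,c(n)/\mu_n\}$.

For the last claim take two rounds, with $c=1$, $\mu_1=\frac12$ and
$\mu_2=\epsilon\in(0,\frac12)$. Then $\delta=(1+\epsilon)/2$. Let $E_2=1$, and let
$E_1$ have mean one and values in $\{0,2(1-\epsilon)\}$. The crossing probability
is $1/(2(1-\epsilon))>\delta$.
\end{proof}

\section{Discussion}
We found the exact worst case for a sum of independent non-negative variables
against an arbitrary threshold curve. We close with some remarks on the scope of
the result and of its proof.

\paragraph{Does the result follow from Samuels' inequality?}
Corollary~\ref{cor:half} does, since its proof rescales the summands and then
uses only one look. That reduction needs $\sum_n\mu_n/c(n)<1$, and gives nothing
beyond this range. It cannot reach Example~\ref{ex:two} or
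Corollary~\ref{cor:persist}, where the worst case makes substantial attempts on
several different scales. There the interaction between the looks determines the
answer.

\paragraph{How much does independence help?}
Let $g_*(n)=\min_{n\le k\le N}g(k)$. Among all supermartingales with $M_0=0$ and
increments at least $-\mu_n$, the worst-case crossing probability
is~\eqref{eq:kpl} with $g_*$ in place of $g$. The upper bound holds because
$g_*\le g$ is non-decreasing. It is attained by the floor hugger that jumps to
$g_*$ and then stays put. The gap between this value and $1-s^*$ is thus the value
of being allowed to stop after a win. It vanishes for non-decreasing $g$, and in
Corollary~\ref{cor:persist} it changes the exponent.

\paragraph{Where does the induction use independence?}
Only in showing that the set $T$ in Lemma~\ref{lem:sum} is not empty. This step
says that adding an independent non-negative variable cannot increase the running
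maximum of the mean distance. Both inequalities in~\eqref{eq:jensen} hold for any
adapted non-negative summand with conditional mean at most $\mu$.

\paragraph{Can the bound be computed?}
The minimisation has $N$ variables, but it is a dynamic programme with a
two-dimensional state. Put $v_0(0,\cdot)=1$. For $0\le a\le f(n)$ and $h>a$, write
$h'=\min\{h,g(n)+a\}$ and put
\[
  v_n(a,h)~=~\min_d\ \Big(1-\frac d{h'}\Big)\,v_{n-1}(a-d,h'),
\]
where $d\in[0,\mu_n]$ and $0\le a-d\le f(n-1)$. Unrolling the recursion
gives~\eqref{eq:s}, so $s^*=\min_av_N(a,\infty)$.

\paragraph{Open Questions}
The extremal summands~\eqref{eq:hugger} are in general not identically
distributed, even when all $\mu_n$ are equal. Theorem~\ref{thm:main} therefore
does not identify the worst i.i.d.\ sequence. It also selects a separate floor
hugger for each horizon, and so it does not determine the smallest possible
expected crossing time.

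\end{document}
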